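# Knowability through communication between agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what agents can get to know by talking to one another. Finitely many S5 agents, at least two, sit on a connected undirected network and exchange private messages. A message is chosen among options that depend only on the sender's information, and it need not be expressible by a formula. A modality states that some conversation makes a given formula true. It is added to a language with individual knowledge and with distributed knowledge for a fixed family of groups, which includes the group of all agents.

The main result is a dichotomy. Suppose that no two proper groups of the family cover all the agents, and that none disconnects the network. Then conversations simulate, up to bisimulation, every mediator holding the agents' pooled information, and the logic is decidable, even with common knowledge. In every other case validity is $\Pi^1_1$-hard, even without common knowledge. In particular, when the only proper groups are the individual agents, the logic is recursively axiomatisable exactly when the network is 2-connected. A sound and strongly complete axiom system is given for that case.

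## 1 Introduction

Dynamic epistemic logic describes learning by means of operations on Kripke models. Its best-known operations, public announcements (Plaza 1989) and action models (Baltag et al. 1998), take their information from a source outside the system. Velázquez-Quesada (2022) studies instead actions through which agents pass on what they themselves know. Among the matters left open there are communication that only some agents receive (for instance, along a social network), common knowledge, and quantification over arbitrary pieces of an agent's information. The last is proposed as a way of studying *knowability* through sharing.

Two basic questions lie behind these proposals. First, is anything lost when the outside source is dismissed? A trusted mediator holding the agents' pooled information could tell each of them exactly what she should learn, and nothing more. When the agents do the pooling themselves, somebody may learn too much. Second, can knowability through communication be axiomatised, or even decided?

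This paper shows that the two questions have the same answer. Fix a connected network and a family of groups whose distributed knowledge the language can describe, including the single agents and the group of all agents. Call this setting *discreet* when no two proper groups of the family cover all the agents, and no proper group of the family disconnects the network. For S5 agents exchanging arbitrary private messages, the results are as follows.

- In a discreet setting, every mediator can be replaced by a conversation. The logic of knowability is decidable, also with common knowledge.
- In any other setting, some mediator cannot be replaced. The validities are $\Pi^1_1$-hard, so they have no recursive axiomatisation.

Thus, adding an agent can make the logic simpler. With individual knowledge and distributed knowledge of the whole group, the logic of two agents is highly undecidable, while that of three mutually connected agents is decidable.

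The discreetness condition and the protocol that replaces the mediator come from secure multi-party computation (Hirt and Maurer 2000; Maurer 2006). The contribution here is to show that this cryptographic boundary is exactly the boundary of axiomatisability for knowability. Section 3.1 gives detailed credits.

Section 2 fixes the static framework. Section 3 introduces conversations and states the dichotomy. Sections 4 and 5 treat its two sides, and Section 6 concludes. Propositions are proved where they are stated, and theorems in the appendix.

## 2 Basic system

Fix a finite set $A$ of at least two agents and a countably infinite set of atoms.

**Definition 1 (Model).** A *model* $M=\langle W,R,V\rangle$ has a non-empty set of worlds $W$, an equivalence relation $R_i$ on $W$ for each $i\in A$, and a valuation $V$. For $G\subseteq A$, put $R_G:=\bigcap_{i\in G}R_i$, with $R_\emptyset:=W\times W$. The class of $w$ is written $R_G(w)$, and the restriction of $M$ to $Z\subseteq W$ is written $M|Z$.

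A function $x$ on $W$ is *known to* $G$ when it is constant on each $R_G$-class. For any function $x$ on $W$, the model $M[j:x]$, in which *$j$ has learnt $x$*, results from removing from $R_j$ all pairs $(w,u)$ with $x(w)\ne x(u)$.

**Definition 2 (Setting).** A *setting* $(\mathcal N,\mathcal G)$ consists of a connected undirected graph $\mathcal N$ on $A$ and a family $\mathcal G$ of non-empty subsets of $A$ that contains $A$ and all singletons. Put $\mathcal G^-:=\mathcal G\setminus\{A\}$. The setting is *discreet* when it satisfies both of the following.

- *No cover:* $G\cup H\neq A$ for all $G,H\in\mathcal G^-$.
- *No cut:* for every $G\in\mathcal G^-$, removing the agents in $G$ leaves $\mathcal N$ connected.

The smallest family, $\mathcal G_0$, has only $A$ and the singletons. The setting $(\mathcal N,\mathcal G_0)$ is discreet if and only if $\mathcal N$ is *2-connected*, that is, it has at least three vertices and no cut vertex.

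**Definition 3 (Static languages).** The language $\mathcal L_{\mathcal G}$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid D_G\varphi\qquad(G\in\mathcal G),$$
where $(M,w)\Vdash D_G\varphi$ if and only if $\varphi$ holds throughout $R_G(w)$. Write $K_i$ for $D_{\{i\}}$, and $\hat K_i,\hat D_G$ for the duals. The language $\mathcal L^\mu_{\mathcal G}$ consists of the closed formulas of the modal $\mu$-calculus over these modalities. It expresses common knowledge among any non-empty $H\subseteq A$, as $C_H\varphi:=\nu X.\bigwedge_{i\in H}K_i(\varphi\wedge X)$.

**Definition 4 (Morphism).** A *morphism* $\rho:N\to M$ is a map between the worlds of two models that preserves the truth-values of atoms and satisfies $\rho[R_G(v)]=R_G(\rho v)$ for every world $v$ and every $G\in\mathcal G$.

The inclusion $\subseteq$ will be called *forth*, and $\supseteq$ *back*. Morphisms are functional bisimulations for the relations $R_G$ with $G\in\mathcal G$, so they preserve the truth-value of all formulas in $\mathcal L^\mu_{\mathcal G}$.

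## 3 Sharing *anything* with *somebody*

**Operation and modality.** The basic action has one sender and one receiver.

**Definition 5 (Message; conversation).** A *message* on $M$ is a triple $(i,j,f)$ in which $j$ is either $i$ or a neighbour of $i$, and $f$ is a function, known to $i$, that assigns a non-empty set to each world. The resulting model has as worlds the pairs $(w,m)$ with $m\in f(w)$. Atoms are evaluated as at $w$, and
$$(w,m)\,R_h\,(u,m')\quad\text{iff}\quad wR_hu\ \text{ and, if } h\in\{i,j\},\ m=m'.$$
A *conversation* on $M$ is a finite, possibly empty, sequence of messages, each on the model produced by those before it. The last model is its *outcome*. The *projection* of the outcome onto $M$ forgets the added coordinates, and a world is *above* its projection.

Thus, $i$ picks one of the options her information allows and tells it to $j$. When $j=i$, she makes a private choice. The rule $f$ is commonly known, but only $i$ and $j$ see the option picked.

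If $i$ knows $x$, the rule $f(w)=\{x(w)\}$ produces a copy of $M[j:x]$. Here $i$ hands $j$ a set of edges she has already discarded. Two cases are single-receiver versions of actions in Velázquez-Quesada (2022). With $x(w)=R_i(w)$, she shares all her information. When $x$ is the truth-value of a formula $\chi$ and is known to her, she shares her information on the topic $\chi$.

**Definition 6 (Modality $\langle*\rangle$).** The language $\mathcal L^*_{\mathcal G}$ extends $\mathcal L_{\mathcal G}$ with $\langle*\rangle$, and $\mathcal L^{*C}_{\mathcal G}$ also has the operators $C_H$. Put $(M,w)\Vdash\langle*\rangle\varphi$ if and only if $(M',w')\Vdash\varphi$ for some outcome $M'$ of a conversation on $M$ and some $w'$ above $w$. The dual is $[*]$.

As with refinement quantifiers, this clause ranges over a proper class, and it may be read as a definition for each formula separately.

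**Definition 7 (Mediator; simulation).** A *mediator* on $M$ is a function $F$, known to $A$, that assigns to each world a non-empty set of profiles $m=(m_i)_{i\in A}$. The model $M\cdot F$ has as worlds the pairs $(w,m)$ with $m\in F(w)$. Atoms are evaluated as at $w$, and $(w,m)R_i(u,m')$ holds if and only if $wR_iu$ and $m_i=m'_i$.

Let $N$ be a model with a projection onto $M$, such as $M\cdot F$ or $M[j:x]$. Write $M\leadsto N$ when some outcome of a conversation on $M$ has a surjective morphism onto $N$ that commutes with the projections. A mediator $F$ *can be simulated* when $M\leadsto M\cdot F$.

Simulation concerns all runs of a single conversation. Every run yields one of the mediator's results, and every such result is yielded by some run.

**Example 1.** Take four worlds, one for each valuation of $p$ and $q$. Agent $a$ sees only $p$, and $b$ sees only $q$. At the world where both atoms fail, consider the goal
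$$\gamma:=\hat K_aq\wedge\hat K_bp\wedge K_aK_b\neg(p\wedge q).$$
A mediator achieves $\gamma$ by telling both agents whether $p\wedge q$. If $a$ and $b$ are alone, $\langle*\rangle\gamma$ is false: by Proposition 9 below, keeping the two worlds required by the first two conjuncts means keeping the $p\wedge q$-world too.

Now add an agent $c$ who is linked to both and knows nothing. Theorem 2 below gives $\langle*\rangle(\gamma\wedge\hat K_c(p\wedge q))$. The newcomer makes the goal achievable without having to learn the answer.

**Properties.** A *mediation* is a map $\pi:N\to M$ that preserves the truth-values of atoms and satisfies, for all $v$ and $i$,
$$\pi[R_i(v)]\subseteq R_i(\pi v),\qquad \pi[R_A(v)]=R_A(\pi v).$$
Under a mediation, individuals may gain information while the group as a whole gains no factual information.

**Proposition 1.** (i) The projection of any outcome is a mediation. (ii) For every mediation $\pi:N\to M$ there are a mediator $F$ on $M$ and a morphism $\rho:N\to M\cdot F$ such that each $\rho v$ is above $\pi v$.

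*Proof.* (i) Mediations compose, so consider one message. The projection preserves each $R_h$. If $wR_Au$, then $f(w)=f(u)$, so any world $(w,m)$ is $R_A$-related to the world $(u,m)$.

(ii) After adding a disjoint copy of $M$ to $N$, assume that $\pi$ is onto. Put $m(v):=(R_i(v))_{i\in A}$ and $F(w):=\{m(v)\mid\pi v=w\}$. The function $m$ is constant on $R_A$-classes, and $\pi$ maps these onto $R_A$-classes. Hence $F$ is known to $A$. The map $\rho v:=(\pi v,m(v))$ is onto, and $vR_iv'$ holds if and only if $\rho v\,R_i\,\rho v'$. So it is a morphism. ∎

**Proposition 2.** If $M\leadsto N$ and $N\leadsto O$, then $M\leadsto O$.

*Proof.* Let $\rho:M'\to N$ witness $M\leadsto N$, and let $(i,j,f)$ be a message on $N$. Since $\rho$ preserves $R_i$, the triple $(i,j,f\circ\rho)$ is a message on $M'$. The map $(w,m)\mapsto(\rho w,m)$ between the resulting models is onto and satisfies forth. For back, suppose $(\rho w,m)R_G(u,m')$. Choose $w'\in R_G(w)$ with $\rho w'=u$; then $(w,m)R_G(w',m')$.

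Lift in this way each message of the conversation witnessing $N\leadsto O$, and compose with the morphism onto $O$. ∎

Here is the main result.

**Theorem 1.** For every setting $(\mathcal N,\mathcal G)$, the following are equivalent.

1. The setting is discreet.
2. Every mediator on every model can be simulated.
3. There is a computable translation of $\mathcal L^{*C}_{\mathcal G}$ into $\mathcal L^\mu_{\mathcal G}$ that preserves truth-values in all pointed models.
4. Validity in $\mathcal L^{*C}_{\mathcal G}$ is decidable.
5. The validities of $\mathcal L^*_{\mathcal G}$ are recursively enumerable.

If these statements fail, validity in $\mathcal L^*_{\mathcal G}$ is $\Pi^1_1$-hard.

For instance, let $\mathcal G^-$ consist of all non-empty groups of size at most $r$, with $1\le r<|A|$. The logic is then decidable exactly when $|A|>2r$ and $\mathcal N$ is $(r+1)$-connected. With a modality for every group, it is never recursively axiomatisable.

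### 3.1 Other quantifiers and protocols in the literature

Group announcement logic (Ågotnes et al. 2010) quantifies over public announcements of formulas the agents know. It is undecidable for two or more agents (Ågotnes et al. 2016). Galimullin and Velázquez-Quesada (2023) quantify over the topic of a public partial communication, and give an infinitary axiomatisation. Conversations differ from both in being private and in not being tied to formulas.

On the decidable side are refinement modal logic (Bozzelli et al. 2014), its S5 version (Hales et al. 2012) and arbitrary action model logic (Hales 2013). Their information comes from outside. Mediations are functional refinements that also respect $R_A$, and Proposition 1(ii) adapts the known correspondence between refinements and action models. The axioms in Section 4 follow the cover-modality axioms of those works. The proof of Theorem 3 uses their view of a refinement as a pruned bisimilar copy.

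In cryptography, an honest majority can compute any finite function privately (Ben-Or et al. 1988; Chaum et al. 1988), whereas two parties cannot even compute a conjunction privately (Chor and Kushilevitz 1991). Example 1 is an epistemic form of this contrast. *No cover* is the $Q^2$ condition of Hirt and Maurer (2000). The role of connectivity is studied by Kumar et al. (2002), Bläser et al. (2006), and Narayanan and Prabhakaran (2018). The replacement of mediators by talk also appears in game theory (Forges 1990).

Propositions 3–5 use standard protocols from this literature, in particular the replicated secret sharing of Maurer (2006). They are proved again because what is needed is a bisimulation between possibly infinite models that carry no probabilities. The boxes of Section 5 are the rectangles of communication complexity (Yao 1979).

## 4 When *nobody* has to overhear

**Properties.** In Propositions 3–6, the setting is assumed to be discreet. Functions on worlds take their values in a vector space over $\mathbb F_2$; this loses nothing, as every set embeds in one. A function on $M$ is also regarded, via the projection, as a function on models built from $M$.

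**Proposition 3.** If $x$ is known to $i$, then $M\leadsto M[j:x]$ for every agent $j$.

*Proof.* Let $\mathcal H:=\{\emptyset\}\cup\{G\in\mathcal G\mid i,j\notin G\}$. Agent $i$ privately picks shares $s=(s_G)_{G\in\mathcal H}$ whose sum is $x(w)$. Each $s_G$ is forwarded from $i$ to $j$ along a path avoiding $G$. Such paths exist by connectedness and *no cut*.

The map $(w,s)\mapsto w$ onto $M[j:x]$ satisfies forth, since $j$ receives all shares. For back, let $wR_Gu$ in $M[j:x]$. If $G$ contains $i$ or $j$, then $x(u)=x(w)$ and $(w,s)R_G(u,s)$. Otherwise $G\in\mathcal H$. Add $x(u)-x(w)$ to $s_G$, which no member of $G$ has seen. This gives a world above $u$ that is $R_G$-related to $(w,s)$. ∎

A message from $i$ to $j$ amounts to a private choice by $i$ which $j$ then learns. By Propositions 2 and 3, messages between arbitrary agents can therefore be used when establishing $\leadsto$.

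Call $x$ *additive* when $x=\sum_{i\in A}x_i$ with each $x_i$ known to $i$.

**Proposition 4.** If $x$ is additive, then $M\leadsto M[j:x]$.

*Proof.* Each agent $i$ picks a row $(r_{ih})_{h\in A}$ with sum $x_i(w)$ and sends $r_{ih}$ to $h$. Then each $h$ sends her column sum $\sum_ir_{ih}$ to $j$.

The map $(w,r)\mapsto w$ onto $M[j:x]$ satisfies forth, since the column sums add up to $x(w)$. For back, let $wR_Gu$ in $M[j:x]$ and put $d_i:=x_i(u)-x_i(w)$, so that $d_i=0$ for $i\in G$. If $G=A$, keep $r$. Otherwise fix $h\notin G$ and add $d_i$ to $r_{ih}$ for every $i$. The result is a world above $u$, and no entry in a row or column of a member of $G$ has changed. Only the sum of column $h$ can change, by $x(u)-x(w)$. If $j\in G$, this difference is zero. If $j\notin G$, no member of $G$ receives that sum. ∎

**Proposition 5.** Let $x,y$ be additive functions on $M$ with values in an $\mathbb F_2$-algebra. Then $M\leadsto M'$ for some $M'$ whose projection is a surjective morphism and in which $xy$ is additive.

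*Proof.* An agent $i$ *deals* a function $z$ known to her by picking shares $(s_G)_{G\in\mathcal G^-}$ with sum $z(w)$ and sending each $s_G$ to all agents outside $G$. The projection of the result is a surjective morphism. Indeed, let $wR_Gu$. If $i\in G$, keep the shares. Otherwise $G\in\mathcal G^-$, and one adds $z(u)-z(w)$ to $s_G$.

Let $M'$ result from every $i$ dealing $x_i$ and $y_i$. Adding up shares gives $x=\sum_Gx^G$ and $y=\sum_Gy^G$, where $x^G$ and $y^G$ are known to each agent outside $G$. By *no cover*, each product $x^Gy^H$ is known to some agent. Hence $xy=\sum_{G,H}x^Gy^H$ is additive. ∎

Consequently, any piece of distributed knowledge can be delivered to any agent without side effects.

**Proposition 6.** If $y$ is known to $A$, then $M\leadsto M[j:y]$.

*Proof.* Let $Q$ be the set of $R_A$-classes. Let $x_i(w)\in\mathbb F_2^Q$ be the indicator of the set of classes contained in $R_i(w)$. This function is known to $i$, hence additive. The pointwise product $x(w):=\prod_ix_i(w)$ is $1_q$, the indicator of the single class $q=R_A(w)$. Repeated use of Proposition 5 gives $M\leadsto M'$, where $x$ is additive in $M'$ and the projection $\pi$ is a surjective morphism.

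The vectors $1_q$ are linearly independent. So some linear map $\Lambda$ on $\mathbb F_2^Q$ sends each $1_q$ to the value of $y$ on $q$. Then $y=\Lambda\circ x$ is additive in $M'$, and $M'\leadsto M'[j:y]$ by Proposition 4. Finally, $\pi$ is also a surjective morphism from $M'[j:y]$ to $M[j:y]$, because it preserves the value of $y$. ∎

**Theorem 2.** In a discreet setting, every mediator $F$ on every model $M$ can be simulated. The number of messages is bounded in terms of the setting alone. If $M\cdot F$ is finite, the outcome can be taken to be finite.

This yields a description of knowability in which the network plays no role.

**Proposition 7.** Suppose that every mediator can be simulated, and let $\varphi\in\mathcal L^\mu_{\mathcal G}$. Then $(M,w)\Vdash\langle*\rangle\varphi$, read as in Definition 6, if and only if $(N,v)\Vdash\varphi$ for some mediation $\pi:N\to M$ and some $v$ with $\pi v=w$.

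*Proof.* From left to right, use Proposition 1(i). Conversely, by Proposition 1(ii), $\varphi$ holds above $w$ in some $M\cdot F$. Since $M\leadsto M\cdot F$, it holds above $w$ in some outcome. ∎

**Theorem 3.** (i) It is decidable whether a formula of $\mathcal L^\mu_{\mathcal G}$ is true in some pointed model. (ii) If every mediator can be simulated, each formula of $\mathcal L^{*C}_{\mathcal G}$ can be effectively translated into an equivalent formula of $\mathcal L^\mu_{\mathcal G}$.

**Axiom system.** For $\mathcal L^*_{\mathcal G_0}$, fixed points are not needed. Given a finite set of formulas $T$, put
$$\nabla_GT:=D_G\bigvee T\ \wedge\ \bigwedge_{\sigma\in T}\hat D_G\sigma .$$
Fix a finite set of atoms, and let $\mathrm{val}(w)$ be the conjunction of the literals over them that hold at $w$. With a fixed order for conjuncts and disjuncts, define
$$\mathrm{tp}_0(w):=\mathrm{val}(w)\wedge\nabla_A\,\mathrm{val}[R_A(w)],\qquad
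\mathrm{tp}_{d+1}(w):=\mathrm{tp}_0(w)\wedge\bigwedge_{i\in A}\nabla_i\,\mathrm{tp}_d[R_i(w)].$$
A *$d$-type* is a formula $\mathrm{tp}_d(w)$, for some pointed model and some finite set of atoms. The types are the satisfiable formulas of these shapes, so they form a decidable set by Theorem 3(i).

| Name | Axiom or rule |
|---|---|
| Static | Propositional logic; the S5 axioms and rules for each $K_i$ and for $D_A$; $\vdash K_i\varphi\to D_A\varphi$ |
| $\mathsf A^\bot$ | $\vdash\neg\langle*\rangle\bot$ |
| $\mathsf A^\vee$ | $\vdash\langle*\rangle(\varphi\vee\psi)\leftrightarrow(\langle*\rangle\varphi\vee\langle*\rangle\psi)$ |
| $\mathsf A^0$ | $\vdash\langle*\rangle\beta\leftrightarrow\beta$, for every $0$-type $\beta$ |
| $\mathsf A^\nabla$ | $\vdash\langle*\rangle\tau\leftrightarrow\big(\beta\wedge\bigwedge_{i}\bigwedge_{\sigma\in T_i}\hat K_i\langle*\rangle\sigma\big)$, for every $(d+1)$-type $\tau=\beta\wedge\bigwedge_i\nabla_iT_i$ |
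| $\mathsf{RE}$ | If $\vdash\varphi\leftrightarrow\psi$, then $\vdash\langle*\rangle\varphi\leftrightarrow\langle*\rangle\psi$ |

*Table 1: Axiom system for $\mathcal L^*_{\mathcal G_0}$ on 2-connected networks.*

**Theorem 4.** If $\mathcal N$ is 2-connected, the system in Table 1 is sound and strongly complete for $\mathcal L^*_{\mathcal G_0}$. Moreover, every formula is provably equivalent to one in $\mathcal L_{\mathcal G_0}$.

## 5 When *somebody* has to overhear

Now suppose that the setting is not discreet. Split $A$ into disjoint sets $B,L_1,\dots,L_k$, and choose $\mathcal G'\subseteq\mathcal G$, as follows.

- *Cut case.* Some $B\in\mathcal G^-$ disconnects $\mathcal N$. Let $L_1,\dots,L_k$ be the remaining components, and put $\mathcal G':=\{B,A\}$.
- *Cover case.* There is no cut, but $G_1\cup G_2=A$ with $G_1,G_2\in\mathcal G^-$. Put $B:=G_1\cap G_2$, $L_1:=A\setminus G_2$, $L_2:=A\setminus G_1$ and $\mathcal G':=\{G_1,G_2,A\}$. Thus $k=2$ and $G_t=B\cup L_t$.

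In both cases $k\ge2$, and each $L_t$ is non-empty and connected. Put $E_t:=R_{B\cup L_t}$ and call $w_t:=E_t(w)$ the *$t$-th coordinate* of $w$. Two worlds have the same coordinates exactly when they are $R_A$-related.

**Definition 8 (Box).** A *box* is a set of worlds of the form $\{w\mid w_t\in X_t\text{ for all }t\}$, where each $X_t$ is a set of $E_t$-classes. The auxiliary semantics $\Vdash_{\mathrm b}$ for $\mathcal L^*_{\mathcal G'}$ is defined as $\Vdash$, except that
$$(M,w)\Vdash_{\mathrm b}\langle*\rangle\varphi\quad\text{iff}\quad(M|Z,w)\Vdash_{\mathrm b}\varphi\text{ for some box }Z\ni w .$$

Equivalently, $Z$ is a box when it contains every world that, for each $t$, is $E_t$-related to a member of $Z$. Intersections of boxes are boxes, and a box of a box is a box.

**Properties.** Call a set of worlds *closed* when it is closed under $R_G$ for all $G\in\mathcal G'$. A *blow-up* is a surjection $\pi:N\to M$ that preserves the truth-values of atoms, preserves each $E_t$, preserves and reflects $R_B$, and has the following *lifting* property: if $(\pi v^t)\,E_t\,z$ for $t=1,\dots,k$, then some $y$ with $\pi y=z$ satisfies $v^tE_ty$ for all $t$.

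**Proposition 8.** Truth under $\Vdash_{\mathrm b}$ is invariant under restriction to closed sets and under blow-ups.

*Proof.* Both claims are proved by induction on formulas. A closed set $Y$ is a union of $E_1$-classes, hence a box. So the boxes of $M|Y$ are the sets $Z\cap Y$ with $Z$ a box of $M$. Since $Z\cap Y$ is closed in $M|Z$, this gives the case of $\langle*\rangle$. The other cases are immediate.

A blow-up satisfies back for $R_B$, as it is onto and reflects this relation. Back for $R_A$ at $v$ is lifting with all $v^t$ equal to $v$. Back for $E_t$ is lifting with $v^t=v$ and the other $v^{t'}$ equal to any preimage of the target. This covers the modalities $D_G$.

Preimages of boxes are boxes because each $E_t$ is preserved. If $Z$ is a box and all $v^t$ are in $Z$, the lifted world $y$ is in $Z$. Hence $\pi[Z]$ is a box, and $\pi:N|Z\to M|\pi[Z]$ is a blow-up. This covers $\langle*\rangle$. ∎

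**Proposition 9.** The relations $\Vdash$ and $\Vdash_{\mathrm b}$ agree on $\mathcal L^*_{\mathcal G'}$.

*Proof.* Use induction on formulas. Only $\langle*\rangle\varphi$ needs attention.

*From conversations to boxes.* Let $(w,m)$ be a world after a message $(i,j,f)$ on $M$. The claim is that, under $\Vdash_{\mathrm b}$, it is equivalent to $(M|Z,w)$ for some box $Z\ni w$.

- Suppose $i$ and $j$ lie in the same $L_t$. Then the projection is a blow-up: to lift $z$, attach to it the option carried by $v^t$, which is available at $z$ because $E_t\subseteq R_i$. Take $Z:=W$.
- Otherwise, every group in $\mathcal G'$ contains $i$ or $j$. So the worlds carrying $m$ form a closed set, isomorphic to $M|Z$ for $Z:=\{u\mid m\in f(u)\}$. This is a union of $E_t$-classes for any $t$ with $i\in B\cup L_t$, hence a box.

Proposition 8 gives the claim. As a box of a box is a box, truth of $\langle*\rangle\varphi$ under $\Vdash_{\mathrm b}$ passes from $(w,m)$ back to $w$. Now suppose a conversation makes $\varphi$ true. By the inductive hypothesis, $\varphi$, and hence $\langle*\rangle\varphi$, holds under $\Vdash_{\mathrm b}$ at its end. So $\langle*\rangle\varphi$ holds under $\Vdash_{\mathrm b}$ at its start.

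*From boxes to conversations.* Let $(M|Z,w)\Vdash_{\mathrm b}\varphi$ for a box $Z\ni w$. Since $R_B(w)$ is closed, assume $Z\subseteq R_B(w)$.

The members of each $L_t$ share all their information along the edges inside $L_t$, until each has the relation $R_{L_t}$. This changes neither $R_B$ nor any $E_t$. One member of each $L_t$ then says whether the world lies in $Z_t:=\bigcup_{z\in Z}R_{L_t}(z)$, and her answer is forwarded to everybody.

Because $Z$ is a box, $Z=R_B(w)\cap\bigcap_tZ_t$. Thus $Z$ is closed in the outcome, and on $Z$ the relations $R_B$ and $E_t$ are unchanged. By Proposition 8 and the inductive hypothesis, $\varphi$ holds at $w$ in the outcome. ∎

The next step forces the worlds to form a full product. Let $S:=\mathbb Z_3\cup\{\ell\}$ be a set of four *sorts*, and take atoms $p_{t,a}$ for $t\le k$ and $a\in S$. For $s\in S^k$, let $\mathrm{sort}_s$ be the conjunction of literals saying that $p_{t,a}$ holds exactly when $a=s_t$. A world satisfying it has *sort vector* $s$.

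**Definition 9 (Matrix).** A *matrix* is a non-empty set $Y$ of worlds such that:

- **(M1)** for any $u^1,\dots,u^k\in Y$, some world of $Y$ has coordinates $(u^1_1,\dots,u^k_k)$;
- **(M2)** each world of $Y$ has a sort vector, whose $t$-th entry depends only on its $t$-th coordinate.

A matrix is *rich* when every sort vector occurs in it.

Let $\mathsf U$ be $D_B$ in the cut case and $D_{G_1}D_{G_2}$ in the cover case, and let $\mathsf E$ be its dual. If the domain of a model is a matrix, then $\mathsf U$ is its global modality, and its non-empty boxes are again matrices.

**Proposition 10.** There is a formula $\Psi\in\mathcal L^*_{\mathcal G'}$ with the following properties. (i) It holds throughout every model whose domain is a rich matrix. (ii) Every world satisfying it lies in a closed rich matrix, possibly after renumbering the sets $L_t$ in the cut case.

*Proof.* Proposition 9 is used throughout. In both cases, (i) follows directly from the preceding remark, so only (ii) is argued.

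*Cut case.* Take
$$\Psi:=\mathsf U\bigvee_sD_A\mathrm{sort}_s\ \wedge\ \bigwedge_s\mathsf E\,\mathrm{sort}_s\ \wedge\ \mathsf U[*]\bigwedge_s\Big(\bigwedge_t\mathsf Ep_{t,s_t}\to\mathsf E\,\mathrm{sort}_s\Big).$$
Let $\Psi$ hold at $w$, and consider the closed set $Y:=R_B(w)$. By the first conjunct, worlds of $Y$ with the same coordinates have the same sort vector, so they will be identified. By the third, the sort vectors of any non-empty box inside $Y$ form a Cartesian product.

Call two worlds *opposite* when their sort vectors differ in every entry. There are four sorts and all vectors occur, so any three worlds have a common opposite.

Let $u^1,\dots,u^m$ be pairwise opposite, with $m\in\{2,3\}$. The smallest box containing them has at most $m^k$ elements and at least $m^k$ sort vectors. Hence the $u^n$ differ in every coordinate, all combinations of their coordinates occur, and these correspond bijectively to the combinations of their sorts. Index both kinds of combination by $\{1,\dots,m\}^k$. This gives a permutation $h$ of that set which fixes the constant tuples.

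Two tuples differing in one place form a box. Their images therefore form a product, and so differ in one place. Thus $h$ is an automorphism of the Hamming graph. Every such automorphism permutes the places and then permutes the values in each place (Brouwer et al. 1989, Section 9.2). Since $h$ fixes the constant tuples, it only permutes places.

So each opposite pair determines a permutation $\lambda(u,u')=\lambda(u',u)$ of the places, and the three pairs of a pairwise opposite triple determine the same one. If $u'$ and $u''$ are both opposite to $u$, a common opposite $v$ of the three gives $\lambda(u,u')=\lambda(u,v)=\lambda(u,u'')$. As any two worlds have a common opposite, $\lambda$ is constant. Renumber the $L_t$ so that it is the identity; this does not affect $\Vdash_{\mathrm b}$.

Write $v[t:=c]$ for the result of replacing the $t$-th coordinate of $v$ by $c$. It has been shown that:

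> (†) If $u$ and $v$ are opposite, then $v[t:=u_t]$ is a world of $Y$. Its sort vector is that of $v$, with the $t$-th entry taken from $u$.

Now take any $u,u'\in Y$ and a common opposite $v$. If $u_t=u'_t$, then $v[t:=u_t]=v[t:=u'_t]$, so $u$ and $u'$ have the same $t$-th sort. This is (M2). In general, $u[t:=v_t]$ and $v[t:=u'_t]$ are opposite worlds, so (†) shows that $u[t:=u'_t]$ is a world. Replacing one coordinate at a time gives (M1).

*Cover case.* Write $D_t$ for $D_{G_t}$, and take $\Psi:=\mathsf U\mathsf U\psi$, where $\psi$ is the conjunction of
$$\bigvee_s(\mathrm{sort}_s\wedge D_1p_{1,s_1}\wedge D_2p_{2,s_2}),\qquad\bigwedge_{a\in S}(\hat D_1p_{2,a}\wedge\hat D_2p_{1,a}),$$
$$[*]\bigwedge_s\big(\hat D_2p_{1,s_1}\wedge\hat D_1p_{2,s_2}\to\mathsf E\,\mathrm{sort}_s\big).$$
Call $E_1$-classes *rows* and $E_2$-classes *columns*. If $\Psi$ holds at $w$, then $\psi$ holds within three $(E_1\cup E_2)$-steps of $w$. This includes all worlds of the rows and columns used below. So each of these rows has a sort and meets columns of every sort, and likewise for columns.

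Let $u$ be at most one step from $w$, with row $x$ and column $y$. The claim is that every row $x'$ meeting $y$ meets every column $y'$ meeting $x$.

Suppose first that $x,x'$ have different sorts, and so do $y,y'$. Apply the last conjunct of $\psi$ at the corner $x\cap y$ to the box $(x\cup x')\cap(y\cup y')$. It yields a world with the sorts of $x'$ and $y'$, which must lie in $x'\cap y'$.

In general, pick a row $x''$ meeting $y$ whose sort differs from those of $x,x'$. Pick also a column $y''$ meeting $x$ whose sort differs from those of $y,y'$. Use the preceding argument at the corners $x\cap y$, $x\cap y''$, $x''\cap y$ and $x''\cap y''$. It shows successively that $x''\cap y''$, $x''\cap y'$, $x'\cap y''$ and $x'\cap y'$ are non-empty. This proves the claim.

Let $X_1$ be the set of rows meeting $w_2$, and $X_2$ the set of columns meeting $w_1$. With $u=w$, the claim says that each row in $X_1$ meets each column in $X_2$. For $x\in X_1$ and $u\in x\cap w_2$, it shows that every column meeting $x$ is in $X_2$. The symmetric statement holds for columns. Hence $\bigcup X_1=\bigcup X_2$ is a closed rich matrix. ∎

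Boxes of a matrix suffice to describe recurring tilings.

**Theorem 5.** If the setting is not discreet, validity in $\mathcal L^*_{\mathcal G}$ is $\Pi^1_1$-hard.

## 6 Summary and further research lines

For S5 agents exchanging arbitrary private messages on a connected undirected network, one finite condition settles both questions of the introduction. When it holds, the agents can do whatever a mediator with their pooled information can, and knowability is decidable. When it fails, conversations depend on a product structure that bisimulation does not respect, and this structure rules out any recursive axiomatisation.

Several questions remain.

- Theorem 5 is only a lower bound. The exact degree of undecidability is not determined here, nor is the complexity of the decidable cases.
- The simulation uses private choices and messages that need not be definable. The dichotomy is not claimed for conversations restricted to formulas.
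- Topic-based communication with arbitrary topics need not preserve equivalence relations. Including it would require a version of the results for a wider class of models.

## A Appendix

### A.1 Proof of Theorem 1

Statement 1 implies 2 by Theorem 2. Statement 2 implies 3 by Theorem 3(ii), and 3 implies 4 by Theorem 3(i). Clearly 4 implies 5. A $\Pi^1_1$-hard set is not recursively enumerable, so Theorem 5 shows that 5 implies 1. It also gives the last assertion. ∎

### A.2 Proof of Theorem 2

Choose an $\mathbb F_2$-vector space $\Gamma$ large enough that, for every $R_A$-class $q$, there is a surjection $c_q$ from $\Gamma$ onto the value of $F$ on $q$. Each agent $i$ privately picks some $r_i\in\Gamma$. In the resulting model, the profile
$$y(w,r):=c_{R_A(w)}\Big(\sum_ir_i\Big)$$
is known to $A$. Use Proposition 6 to let each agent $j$ in turn learn the component $y_j$. By Proposition 2, $M\leadsto N$, where $N$ has the worlds $(w,r)$ and
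$$(w,r)R_j(u,r')\quad\text{iff}\quad wR_ju,\quad r_j=r'_j\quad\text{and}\quad y_j(w,r)=y_j(u,r').$$

The map $(w,r)\mapsto(w,y(w,r))$ from $N$ to $M\cdot F$ is onto, commutes with the projections and satisfies forth. For back, suppose $(w,y(w,r))\,R_G\,(u,m)$.

- If $G=A$, then $m=y(w,r)=y(u,r)$, so $(u,r)$ is the required world.
- Otherwise, fix $h\notin G$. By changing $r_h$ alone, the sum can be given any value. Choose such an $r'$ with $y(u,r')=m$. Then $(w,r)R_G(u,r')$.

Hence $M\leadsto M\cdot F$. Each protocol used has a number of messages bounded in terms of $(\mathcal N,\mathcal G)$. If $M\cdot F$ is finite, all the vector spaces can be taken to be finite. ∎

### A.3 Proof of Theorem 3

A *transition system* has a valuation and an arbitrary relation $\to_G$ for each $G\in\mathcal G$. Models are transition systems, with $\to_G$ being $R_G$. The *$\omega$-expansion* of a system at $s_0$ is the tree of sequences
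$$s_0(G_1,n_1,s_1)\cdots(G_l,n_l,s_l)\qquad(n_j\in\mathbb N,\ s_{j-1}\to_{G_j}s_j).$$
Such a node is a $G_l$-child of its parent and has the valuation of $s_l$. Two published results will be used.

- For every monadic second-order (MSO) sentence $\theta$, one can compute a $\mu$-calculus formula $\hat\theta$ that holds at a state of a transition system if and only if the $\omega$-expansion at that state satisfies $\theta$. This is the main lemma behind the expressive completeness theorem of Janin and Walukiewicz (1996).
- Satisfiability of $\mu$-calculus formulas in transition systems is decidable (Streett and Emerson 1989).

Let $T$ be a tree with a valuation, each of whose edges has one label from $\mathcal G$. Define a model $T^\circ$ on its nodes: $\xi R_i\xi'$ holds when every label on the undirected path between $\xi$ and $\xi'$ contains $i$. The relations $R_G$ of $T^\circ$ are MSO-definable in $T$. Hence, for $\varphi\in\mathcal L^\mu_{\mathcal G}$, the statement "$\varphi$ holds at the root of $T^\circ$" is effectively expressible by an MSO sentence $\eta_\varphi$.

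Suppose that a map $h$ from $T$ to a model preserves the truth-values of atoms and sends $G$-edges into $R_G$. Since the relations of a model are equivalences, the following holds.

> (‡) As a map on $T^\circ$, $h$ satisfies forth for all groups. It satisfies back for $G$ if, for every node $\xi$, each world of $R_G(h\xi)$ is the image of a $G$-child of $\xi$.

**(i)** Suppose $(M,w)\Vdash\varphi$, and let $T$ be the $\omega$-expansion of $M$ at $w$. By (‡), the last-state map is a morphism $T^\circ\to M$. So $T$ satisfies $\eta_\varphi$, and $\hat\eta_\varphi$ is satisfiable. Conversely, if $\hat\eta_\varphi$ holds in a transition system with $\omega$-expansion $T$, then $T^\circ$ is a model satisfying $\varphi$. It therefore suffices to test $\hat\eta_\varphi$ for satisfiability in transition systems.

**(ii)** Common knowledge is expressible in $\mathcal L^\mu_{\mathcal G}$. Working from the inside out, it suffices to translate $\langle*\rangle\varphi$ for $\varphi\in\mathcal L^\mu_{\mathcal G}$. Let $\theta$ be an MSO sentence saying:

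> There is a set $U$ of nodes, containing the root and closed under parents and $A$-children, such that $\varphi$ holds at the root of $U^\circ$.

The claim is that $\langle*\rangle\varphi$ and $\hat\theta$ are equivalent on models.

Suppose $(M,w)\Vdash\hat\theta$, and take a witness $U$ in the $\omega$-expansion. By (‡), the last-state map $U^\circ\to M$ is a mediation. Proposition 7 gives $(M,w)\Vdash\langle*\rangle\varphi$.

Conversely, suppose $(M,w)\Vdash\langle*\rangle\varphi$. Take a mediation $\pi:N\to M$ with $\pi v=w$ and $(N,v)\Vdash\varphi$. Let $\mathcal S$ be the transition system whose states are all pairs $(u,z)$ with $u$ in $M$ and $z$ in $N$. Its valuation is that of $u$, and $(u,z)\to_G(u',z')$ holds when $uR_Gu'$. Its state $(w,v)$ is bisimilar to $(M,w)$. So it suffices to verify $\theta$ in the $\omega$-expansion of $\mathcal S$ at $(w,v)$.

Define $U$ and $h:U\to N$ recursively, keeping $\pi h\xi$ equal to the first component of the last state of $\xi$. The root belongs to $U$ and is sent to $v$. Let $\xi\in U$, and let $\xi'$ be a $G$-child of $\xi$ with last state $(u,z)$.

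- If $\pi z=u$ and $z\in R_G(h\xi)$, include $\xi'$ and put $h\xi':=z$.
- Otherwise, if $G=A$, include $\xi'$ and choose $h\xi'\in R_A(h\xi)$ with $\pi h\xi'=u$. This is possible because $\pi$ is a mediation.
- Otherwise, omit $\xi'$ and its descendants.

The set $U$ has the required closure properties. Each $z\in R_G(h\xi)$ is the image of a $G$-child with last state $(\pi z,z)$. So $h:U^\circ\to N$ is a morphism by (‡), and $\varphi$ holds at the root of $U^\circ$. ∎

### A.4 Proof of Theorem 4

Fix a finite set of atoms. A straightforward induction shows that each world $w$ satisfies exactly one $d$-type, namely $\mathrm{tp}_d(w)$, and that this determines $\mathrm{tp}_e(w)$ for $e\le d$. It also determines $\mathrm{tp}_d[R_A(w)]$: the types in that set differ only in their first conjunct, whose possible values are listed in $\mathrm{tp}_0(w)$. By induction on formulas, each formula of $\mathcal L_{\mathcal G_0}$ is therefore equivalent to a finite, possibly empty, disjunction of $d$-types for some $d$.

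**Soundness.** The setting is discreet, so Proposition 7 applies. Axiom $\mathsf A^0$ holds because mediations preserve $0$-types and the identity is a mediation. Of the remaining principles, only $\mathsf A^\nabla$ needs an argument. Let $\tau=\beta\wedge\bigwedge_i\nabla_iT_i$ be the $(d+1)$-type of a world $x$ in some model.

From left to right, take a mediation $\pi$ and a world $v$ satisfying $\tau$ with $\pi v=w$. Then $w$ satisfies $\beta$. Each $\sigma\in T_i$ holds at some $v'\in R_i(v)$, so $\langle*\rangle\sigma$ holds at $\pi v'\in R_i(w)$.

Now let the right-hand side hold at $(M,w)$. For every $i$ and every $\sigma\in T_i$, take a mediation $\pi_{i\sigma}:N_{i\sigma}\to M$ and a world $v_{i\sigma}$ of type $\sigma$ that it sends into $R_i(w)$. Build a model $N$ from three kinds of worlds:

- the *old* worlds, those of the disjoint union of the models $N_{i\sigma}$;
- a fresh copy $q_{i\sigma}$ of each class $R_A(v_{i\sigma})$;
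- a fresh copy $q$ of $R_A(w)$.

Copies have the valuation of their originals. For each $j\neq i$, add $q_{i\sigma}$ to the old $R_j$-class of $v_{i\sigma}$. For each $i$, form a new $R_i$-class $c_i:=q\cup\bigcup_{\sigma\in T_i}q_{i\sigma}$.

Since there are at least two agents, the $R_A$-classes of $N$ are exactly the old ones, the sets $q_{i\sigma}$, and $q$. Map the old worlds and their copies by the $\pi_{i\sigma}$, and map $q$ onto $R_A(w)$. This sends $c_i$ into $R_i(w)$, so it is a mediation.

The following statements hold for every $e\le d$.

1. Old worlds keep their $e$-types.
2. Worlds in $q_{i\sigma}$ have the $e$-types of their originals.
3. $\mathrm{tp}_e[q]=\mathrm{tp}_e[R_A(x)]$.
4. $\mathrm{tp}_e[c_i]=\mathrm{tp}_e[R_i(x)]$ for every $i$.

For each $e$, statement 4 follows from 2 and 3. Indeed, $T_i=\mathrm{tp}_d[R_i(x)]$, and if $\sigma=\mathrm{tp}_d(y)$ with $y\in R_i(x)$, then $\mathrm{tp}_e[q_{i\sigma}]=\mathrm{tp}_e[R_A(y)]$.

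For $e=0$, statements 1–3 follow from the description of the $R_A$-classes and from $(M,w)\Vdash\beta$. Assume all four for some $e<d$. By 1 and 2, each old class, enlarged or not, realises the same $e$-types as before. By 4, the class $c_i$ realises the $e$-types of $R_i(x)$. These are also the $e$-types of the old $R_i$-class of $v_{i\sigma}$, because $v_{i\sigma}$ had the same $(e+1)$-type as a member of $R_i(x)$. An $(e+1)$-type is determined by the $0$-type and the $e$-types in each agent's class. So 1–3 hold for $e+1$.

By statement 4 for $e=d$, the copy of $w$ in $q$ satisfies $\tau$. Hence $(M,w)\Vdash\langle*\rangle\tau$.

**Completeness.** The static part of Table 1 is complete for $\mathcal L_{\mathcal G_0}$ (Fagin et al. 1995, Section 3.4). It is strongly complete, since the standard translation into first-order logic gives compactness.

By $\mathsf A^0$, $\mathsf A^\nabla$ and induction on $d$, the formula $\langle*\rangle\tau$ is provably equivalent to a static formula for every $d$-type $\tau$. Every static $\varphi$ is provably equivalent to a disjunction of types. So $\mathsf{RE}$, $\mathsf A^\bot$ and $\mathsf A^\vee$ make $\langle*\rangle\varphi$ provably equivalent to a static formula. Eliminating innermost occurrences first, every $\varphi$ is provably equivalent to a static $\varphi'$.

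If $\varphi$ follows semantically from a set $\Theta$, then, by soundness, $\varphi'$ follows from $\{\psi'\mid\psi\in\Theta\}$. Static strong completeness and the provable equivalences give $\Theta\vdash\varphi$. ∎

### A.5 Proof of Theorem 5

An instance of the *recurring tiling problem* consists of a finite set $\Delta$, relations $C_1,C_2\subseteq\Delta^2$ and a tile $\delta_0\in\Delta$. A solution is a map $g:\mathbb N^2\to\Delta$ such that
$$(g(m,n),g(m+1,n))\in C_1,\qquad(g(m,n),g(m,n+1))\in C_2$$
for all $m,n$, and $g(m,0)=\delta_0$ for infinitely many $m$. The existence of a solution is $\Sigma^1_1$-complete (Harel 1985). It suffices to compute a formula $\Phi\in\mathcal L^*_{\mathcal G'}$ that is satisfiable exactly when there is a solution. By Proposition 9, $\langle*\rangle$ can be read as ranging over boxes.

Take fresh atoms $e$ and $q_\delta$, for $\delta\in\Delta$. A coordinate of sort $\ell$ is a *link*, and any other is *numeric*. For $t\in\{1,2\}$ and $a\in\mathbb Z_3$, put $\bar t:=3-t$, $\mathrm{num}_t:=\neg p_{t,\ell}$ and
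$$\begin{aligned}
\mathrm{step}_{t,a}&:=\mathsf Ep_{t,a}\wedge\mathsf Ep_{t,a+1}\wedge\mathsf Ep_{\bar t,\ell}\wedge\mathsf U(\mathrm{num}_t\wedge p_{\bar t,\ell}\to e),\\
\mathrm{next}_t&:=\mathsf U\bigwedge_{a\in\mathbb Z_3}\big(p_{t,a}\wedge\mathrm{num}_{\bar t}\to\langle*\rangle\mathrm{step}_{t,a}\big),\\
\mathrm{bad}_t&:=\bigvee_{a\in\mathbb Z_3}\ \bigvee_{(\delta,\delta')\notin C_t}\Big(\mathrm{step}_{t,a}\wedge\mathsf E\,\mathrm{num}_{\bar t}\wedge\mathsf U\big(\mathrm{num}_{\bar t}\to((p_{t,a}\to q_\delta)\wedge(p_{t,a+1}\to q_{\delta'}))\big)\Big),\\
\mathrm{tail}&:=\mathrm{next}_1\wedge\mathsf E\,\mathrm{num}_1\wedge\mathsf U(\mathrm{num}_1\wedge\mathrm{num}_2\to\neg q_{\delta_0}),\\
\mathrm{tile}&:=\mathsf U\bigvee_\delta D_A\Big(q_\delta\wedge\bigwedge_{\delta'\ne\delta}\neg q_{\delta'}\Big).
\end{aligned}$$
With $\Psi$ from Proposition 10, define
$$\Phi:=\Psi\wedge p_{1,\ell}\wedge\mathrm{num}_2\wedge\mathrm{tile}\wedge\mathrm{next}_1\wedge\mathrm{next}_2\wedge\mathsf U[*]\neg(\mathrm{bad}_1\vee\mathrm{bad}_2)\wedge[*]\neg\mathrm{tail}.$$

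**From a solution to a model.** Let $g$ be a solution. Put $I:=\mathbb N\cup\{\ell_n\mid n\in\mathbb N\}$, where $n$ has sort $n\bmod3$ and $\ell_n$ has sort $\ell$. The worlds are the tuples in $I^k$. Agents in $L_t$ see exactly the $t$-th entry, and agents in $B$ see nothing. With the atoms $p_{t,a}$ recording sorts, this is a rich matrix.

Make $e$ true when the first two entries are, in either order, some $\ell_n$ and one of $n,n+1$. If the first two entries are numbers $m,n$, the only true tile atom is $q_{g(m,n)}$; elsewhere it is $q_{\delta_0}$. Evaluate at $w:=(\ell_0,0,\dots,0)$. The first four conjuncts of $\Phi$ hold.

Consider a world with $t$-th entry $n\in\mathbb N$ and numeric $\bar t$-th entry. Enlarge its singleton box by adding $n+1$ in place $t$ and $\ell_n$ in place $\bar t$. The result satisfies $\mathrm{step}_{t,\,n\bmod 3}$. So $\mathrm{next}_t$ holds.

Conversely, a box satisfying $\mathrm{step}_{t,a}$ has some $\ell_n$ in place $\bar t$. Its numeric entries in place $t$ must then be exactly $n$ and $n+1$, with $n\equiv a\pmod 3$. Since $g$ respects $C_t$, no box satisfies $\mathrm{bad}_t$.

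Finally, let a box containing $w$ satisfy $\mathrm{next}_1\wedge\mathsf E\,\mathrm{num}_1$. It has the entry $0$ in the second place, so its numeric first entries form a non-empty set closed under successor. One of them is an $m$ with $g(m,0)=\delta_0$. Hence the box does not satisfy $\mathrm{tail}$, and $\Phi$ holds at $w$.

**From a model to a solution.** Let $(M,w)\Vdash\Phi$. By Propositions 8–10, assume that the domain of $M$ is a rich matrix. Call first coordinates *rows* and second coordinates *columns*. The *cell* $(x,y)$ is the $R_A$-class with coordinates $(x,y,w_3,\dots,w_k)$. By $\mathrm{tile}$, each cell carries exactly one tile. The boxes specified below have their last $k-2$ coordinates fixed to those of $w$.

Take any numeric row $x_0$, and let $y_0$ be the numeric column $w_2$. Given a numeric row $x_m$, apply $\mathrm{next}_1$ in the cell $(x_m,y_0)$. It yields a row $x_{m+1}$ of the next sort and a link column $l_m$ such that $e$ holds throughout the cells $(x_m,l_m)$ and $(x_{m+1},l_m)$. In the same way, $\mathrm{next}_2$ yields numeric columns $y_1,y_2,\dots$, with a link row for each consecutive pair. Let $g(m,n)$ be the tile of the cell $(x_m,y_n)$.

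If $(g(m,n),g(m+1,n))\notin C_1$, the box with rows $x_m,x_{m+1}$ and columns $l_m,y_n$ satisfies $\mathrm{bad}_1$, contradicting $\Phi$. The argument for $C_2$ is symmetric.

Suppose, finally, that $g(m,0)\neq\delta_0$ for all $m\ge m_0$. Consider the box with
$$\text{rows }\{w_1\}\cup\{x_m\mid m\ge m_0\}\quad\text{and}\quad\text{columns }\{y_0\}\cup\{l_m\mid m\ge m_0\}.$$
It contains $w$. Since $w_1$ is a link, its cells with numeric row and numeric column are the $(x_m,y_0)$ with $m\ge m_0$. None of them carries $\delta_0$. In each of them, the sub-box with rows $x_m,x_{m+1}$ and columns $y_0,l_m$ witnesses the step required by $\mathrm{next}_1$. So the box satisfies $\mathrm{tail}$, contradicting $\Phi$. Hence $g$ is a solution. ∎
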